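# Test Assets, Weak Factors, and the Cost of Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised selection of test assets gives consistent estimates of risk premia when latent factors are weak. The accompanying inference requires a rank condition: the observed factors must load on every latent factor. We determine when this condition is needed, and show that the reason is computational. Suppose that a small minority of assets are exposed to the factors, with loadings of order $b$, and that they are numerous enough to diversify idiosyncratic risk. With unlimited computation, root-$T$ inference needs no rank condition all the way down to $b\approx T^{-1/2}$, below which no estimator is consistent. For $b\gg T^{-1/4}$, a polynomial-time procedure delivers the same inference. In between, under planted clique hypotheses, the best polynomial-time rate is $1/(Tb^2)$, and our procedure attains it. The rate returns to $T^{-1/2}$ when the rank condition holds with a margin above $1/(b\sqrt T)$, and this threshold is sharp. With a growing number of factors the gap becomes total. There are Gaussian economies in which exhaustive search estimates risk premia at rate $T^{-1/2}$ and earns the maximal Sharpe ratio, while polynomial-time methods are inconsistent and earn a Sharpe ratio tending to zero.

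**Key words:** risk premium, weak factors, test asset selection, rank condition, planted clique, limits to arbitrage

## 1 Introduction

A large universe of test assets can contain the information needed to price a factor and still make it hard to use. Only a few assets may be exposed to the factor, and the econometrician does not know which. Giglio, Xiu and Zhang (2021), henceforth GXZ, let the factor of interest $g_t$ guide the search. Their supervised principal component analysis (SPCA) estimates the risk premium of $g_t$ consistently. Their central limit theorem, however, requires $g_t$ to load on every direction of the latent factor space. A single macroeconomic series cannot satisfy this rank condition in a multi-factor economy. For a longer list of series it is hard to verify, because the factors that the list misses are the ones that supervision does not find.

We ask when this condition is needed, and what supervision contributes. Let $N_0$ of the $N$ assets have loadings of order $b$, and let $T$ be the sample size. GXZ study $b\asymp1$. Letting $b$ shrink connects their notion of weakness, few exposed assets, with the notion of small exposures in Kan and Zhang (1999) and Kleibergen (2009). Suppose that the exposed assets are rare, $N_0^2\ll N$, and can be diversified, $N_0b^2\gg\sqrt T$. Without a rank condition, the optimal errors are as follows, up to factors $T^{o(1)}$.

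| Size of loadings | Unlimited computation | Polynomial time |
|---|---|---|
| $b\gg T^{-1/4}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $T^{-1/2}\ll b\ll T^{-1/4}$ | $T^{-1/2}$ | $1/(Tb^2)$ |
| $b\lesssim T^{-1/2}$ | no consistency | no consistency |

The first row removes the rank condition at the factor strength that GXZ consider. The second row explains why such a condition nevertheless matters. The data support root-$T$ inference there, but no fast algorithm can deliver it unless some observed series points to the exposed assets. We find the sharp amount of supervision required, which is far less than GXZ assume. Our computational lower bounds are conditional on planted clique hypotheses. All other results are unconditional.

Our estimator builds one portfolio to hedge $g_t$ and another to replicate a constant payoff, which yields the stochastic discount factor (SDF). It combines them so that their errors multiply. An undiscovered factor then matters only if it is both correlated with $g_t$ and priced. The procedure needs no knowledge of $b$, $N_0$, or the number of factors.

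The lower bounds hide a clique in a panel of returns. In one construction the assets are pairs of vertices and the factor records the arrival of clique vertices. Passing to pairs produces a factor whose eigenvalue dominates all idiosyncratic eigenvalues, without making it easier to find. A second construction produces Gaussian economies with many such factors. It yields a computational limit to arbitrage.

This paper builds on work on omitted and weak factors by Giglio and Xiu (2021), Lettau and Pelger (2020), Anatolyev and Mikusheva (2022), and Bai and Ng (2023). The rank condition persists in recent extensions of SPCA, such as Hounyo and Li (2026). These papers analyze particular estimators, whereas we compare all estimators with all polynomial-time estimators.

The ingredients of our procedure have precedents. The multiplication of errors comes from Robinson (1988) and Chernozhukov et al. (2018), and Feng, Giglio and Xiu (2020) use a related double selection in asset pricing. The regression of a constant on returns is due to Britten-Jones (1999). Our penalty is of the sparse-group type (Simon et al., 2013). Our selection step adapts the spanning constructions of Betke and Henk (1993) and Awerbuch and Kleinberg (2008).

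The use of planted clique for sparse PCA begins with Berthet and Rigollet (2013). We borrow Gaussianization and rotation devices from Ma and Wu (2015), Brennan, Bresler and Huleihel (2018), and Brennan and Bresler (2020). Taking products to amplify a clique is classical (Berman and Schnitger, 1992). The closest statistical work is Azar and Nadler (2024). They show that labels help computationally in a sparse Gaussian mixture with bounded separation, and they prove low-degree bounds for detection. We give matching rates for a scalar parameter, by reduction, with diverging factor strength. In finance, Arora et al. (2011) use planted subgraphs to study derivatives, and Da, Nagel and Xiu (2024) study a statistical limit to arbitrage. In our economies the data suffice to learn the optimal portfolio, and only computation stands in the way.

Section 2 presents the model, the estimator and the results, and Section 3 concludes. The appendix contains the assumptions and proofs.

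## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\|\cdot\|_\infty$ for the largest absolute entry. The $j$th singular value of $A$ is $\sigma_j(A)$, and $A_{[I]}$ collects the rows in $I$. The vector of ones is $\iota$, and $1_S$ is the indicator vector of $S$. For a series $x_t$, $\langle x\rangle$ is its average over the periods under discussion, and $\|x\|_n^2=\langle\|x\|^2\rangle$. The symbols $\lesssim$ and $\lesssim_p$ stand for $O(\cdot)$ and $O_p(\cdot)$. We set
$$\ell=\log(NT),\qquad \tau=\ell^4/\sqrt T .$$
Limits are taken along arbitrary sequences of models that satisfy our assumptions with a fixed constant $K$, so the upper bounds are uniform. Polynomial time means randomized time polynomial in $NT$, with real arithmetic and Gaussian draws at unit cost.

### 2.2 Model Setup

We observe excess returns $r_t\in\mathbb R^N$ and factors of interest $g_t\in\mathbb R^d$ for $t\le T$, collected in matrices $R$ and $G$. As in GXZ,
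$$r_t=\beta f_t+u_t,\qquad f_t=\gamma+v_t,\qquad g_t=\xi+\eta v_t+z_t. \tag{1}$$
The $p\ge1$ latent innovations $v_t$ are normalized to have identity covariance. The covariance $\Sigma_u$ of $u_t$ is unknown and bounded in norm. The SDF is $m_t=1-\gamma^\top v_t$, the risk premium is $\gamma_g=\eta\gamma$, and the alpha of $g_t$ is $\alpha=\xi-\gamma_g$.

Two conditions describe the difficulty of the problem. First, for some unknown set $I_0$ of $N_0$ assets and some $b\in(0,1]$,
$$\lambda_{\min}\big(\beta_{[I_0]}^\top\beta_{[I_0]}\big)\ \ge\ \lambda:=N_0b^2. \tag{2}$$
Assets outside $I_0$ may also be exposed, so factors can have different strengths. Second, for some $\kappa\in[0,1]$,
$$\lambda_{\min}\big(\eta^\top\eta+\gamma\gamma^\top\big)\ \ge\ \kappa^2. \tag{3}$$
The rank condition of GXZ, $\lambda_{\min}(\eta^\top\eta)\gtrsim1$, implies (3) with $\kappa\asymp1$. With $\kappa=0$, condition (3) is empty.

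To state optimal rates we use the scaling
$$b=T^{-a},\quad \kappa=T^{-c},\quad N_0=\lceil T^{\omega}\rceil,\quad N=\lceil T^{\nu}\rceil,\qquad \omega>2a,\quad \nu>2\omega, \tag{4}$$
where $a\ge0$ and $c\in[0,\infty]$. Let $\mathcal P$ be the class of models satisfying (1)–(4) and the regularity conditions of Assumption A.1, with $p\le K$ and $K$ a sufficiently large constant. An estimator *attains the exponent* $x$ if its error is $O_p(T^{-x})$ uniformly over the class. Let $x^*$ be the supremum of attainable exponents, and $x^*_{\rm poly}$ the supremum over polynomial-time estimators.

### 2.3 Limits That Apply to Every Estimator

**Proposition 1.** *If $a\ge1/2$, no estimator is uniformly consistent over $\mathcal P$. If $a<1/2$, then $x^*\le\min\{1/2,\ \omega-2a\}$.*

The exponent $\omega-2a$ corresponds to an error of $1/\lambda$. It arises because a bounded amount of variance can be assigned either to the factors or to $u_t$.

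### 2.4 Our Solution: Selection and Two Hedges

Let $y_t=(1,g_t^\top)^\top$, with entries indexed by $k=0,\dots,d$. Including the constant lets average returns take part in the supervision. The first algorithm forms a short list of portfolios.

**Algorithm 1 (Selection).** *Inputs: $r_t$ and $y_t$ over one block of periods.*

- *S1. Compute $\widehat C=\langle ry^\top\rangle$.*
- *S2. For each size $s\in\{\min(2^i,N):i\ge0\}$, and for $j=1,\dots,\operatorname{rank}\widehat C$:*
  - *a. Choose a nonzero $x_j$ in the row space of $\widehat C$ that is orthogonal to $\widehat C^\top w_1,\dots,\widehat C^\top w_{j-1}$.*
  - *b. Keep the $s$ entries of $\widehat Cx_j$ that are largest in absolute value, set the others to zero, and scale to unit length. Call the result $w_j$.*

*Output: the matrix $W$ whose $J\lesssim\ell$ columns are the portfolios found for all sizes.*

As a benchmark we also consider *exhaustive selection*. For each size $s$ and each $j\le\min(K,s)$, it finds a set $I$ of $s$ assets that maximizes $\sigma_j(R_{[I]})$ on the block. It puts the first $j$ left singular vectors of $R_{[I]}$, padded with zeros, into $W$. This step ignores $g_t$ and searches over all subsets.

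Given $W$, define a norm on portfolios by
$$P(w)=\min\big\{\|w_0\|+\tau\|w_0\|_1+\sqrt J\,\|\phi\|_1:\ w=w_0+W\phi\big\}. \tag{5}$$

**Algorithm 2 (Estimator of Risk Premia).** *Inputs: $R$ and $G$.*

- *S1. Let $h=\lceil\log^2T\rceil$. Form three blocks of $n=\lfloor(T-2h)/3\rfloor$ consecutive periods, separated by gaps of $h$ periods. For each of the three cyclic orderings of the blocks:*
  - *a. Obtain $W$ from the first block by Algorithm 1.*
  - *b. On the second block, for each $k$, find $\widehat w_k$ minimizing the convex function $\|y_k-r^\top w\|_n^2+P(w)$ to within $1/T$.*
  - *c. On the third block, record $\widehat e_{kt}=y_{kt}-r_t^\top\widehat w_k$.*
- *S2. Write $\widehat e_t=(\widehat e_{0t},\widehat e_{gt}^\top)^\top$. Averaging over all three blocks, set*
$$\widehat\alpha=\frac{\langle\widehat e_g\widehat e_0\rangle}{\langle\widehat e_0^2\rangle},\qquad \widehat\gamma_g=\langle g\rangle-\widehat\alpha,\qquad \widehat m_t=\frac{\widehat e_{0t}}{\langle\widehat e_0^2\rangle}.$$

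*Outputs: $\widehat\gamma_g$, $\widehat\alpha$ and $\widehat m_t$.*

### 2.5 Asymptotic Inference on Risk Premia

The next result does not use the scaling (4).

**Theorem 1.** *Suppose that (1)–(3) and Assumption A.1 hold, that $\lambda/\ell\to\infty$, and that $\tau/b\to0$. Let $\psi_t=\eta v_t+z_t\,\gamma^\top v_t$. Then*
$$\widehat\gamma_g-\gamma_g=\frac1T\sum_{t=1}^T\psi_t+O_p(\rho^2),\qquad \|\widehat m-m\|_n^2\lesssim_p\rho^2,$$
*where $\rho$ may be chosen as follows.*

- *(a) In all cases, with $p$ allowed to grow, $\rho^2=1/\lambda+\tau^2/b^2$.*
- *(b) If $b\kappa\ge\tau$, then $\rho^2=\ell/\lambda+\tau^2$.*
- *(c) If $p\le K$ and exhaustive selection replaces Algorithm 1, then $\rho^2=\ell/\lambda+\tau^2$ for every $\kappa\ge0$.*

**Corollary 1.** *If also $\sqrt T\rho^2\to0$ and $T^{-1/2}\sum_t\psi_t\xrightarrow{d}\mathcal N(0,\Phi)$, then $\sqrt T(\widehat\gamma_g-\gamma_g)\xrightarrow{d}\mathcal N(0,\Phi)$. Moreover,*
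$$\widehat\psi_t=g_t-\langle g\rangle-(\widehat e_{gt}-\widehat\alpha\widehat e_{0t})\widehat m_t\quad\text{satisfies}\quad\|\widehat\psi-\psi\|_n\lesssim_p\sqrt T\rho^2 .$$

The leading term is the one in Theorem 2 of GXZ, so dropping the rank condition costs nothing in asymptotic variance. By Cauchy–Schwarz, a Newey–West estimate with bandwidth $L$ changes by $O_p(L\sqrt T\rho^2)$ when $\widehat\psi_t$ replaces $\psi_t$.

When $b\asymp1$, part (a) gives the central limit theorem as soon as $N_0/\sqrt T\to\infty$ and $\log N=o(T^{1/16})$. The factor $g_t$ may be scalar, or useless, or local to useless at any rate. No separation of eigenvalues or exposures is needed. Our regularity conditions are not nested with the high-level conditions of GXZ, who allow $\log N$ to grow faster.

### 2.6 The Cost of Computation

Up to logarithms, the remainder in Theorem 1(a) is $1/(\min\{N_0,T\}\,b^2)$, while exhaustive selection achieves $1/(N_0b^2)+1/T$. The fast estimator behaves as though at most $T$ assets were exposed. Our main result shows that this loss cannot be avoided.

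We use the planted clique hypothesis (PC) and its bipartite version (BPC), both stated in Appendix A.

**Theorem 2.** *Let $a<1/2$ in (4). Then $x^*=\min\{1/2,\ \omega-2a\}$ for every $c$. Furthermore:*

- *(a) If $a+c<1/2$, then $x^*_{\rm poly}=x^*$.*
- *(b) If $a+c>1/2$ and BPC holds, then*
$$x^*_{\rm poly}=\min\{1/2,\ \omega-2a,\ 1-2a\}.$$
- *(c) If $\omega<4a$ and $\nu>\omega+4a$, part (b) holds with PC in place of BPC.*

*In each case Algorithm 2 attains every exponent below $x^*_{\rm poly}$.*

Since $x^*$ does not depend on $c$, the rank condition has no effect on the statistical exponent. Its effect on the polynomial-time exponent is a jump at $b\kappa=T^{-1/2}$. At that point the cross-moment of a typical exposed asset with $y_t$, in the least supervised direction, emerges from sampling error.

The computational lower bound in (b) already holds with one factor, independent Gaussian observations, and known $\Sigma_u=\mathbb I_N$. Part (c) uses only the classical hypothesis, with a factor driven by rare events. For every $a\in(1/4,1/2)$ it covers values of $\omega$ for which $x^*=1/2$. At $a=3/8$, for example, the best rate is then $T^{-1/2}$ and the best polynomial-time rate is $T^{-1/4}$.

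### 2.7 The Case of Many Factors

With one hidden factor, the premium that escapes a fast algorithm tends to zero. With many, the premia add up.

A *sector economy* is an i.i.d. Gaussian model satisfying Assumption A.1, with $d=1$ and the following structure. The assets are divided into $p=\lceil T^\chi\rceil$ known sectors of $\lceil T^\nu\rceil$ assets each. For asset $i$ in sector $j$,
$$r_{it}=b_iF_{jt}+u_{it},\qquad \mathbb I_p\preceq\operatorname{Cov}(F_t)\preceq2\,\mathbb I_p .$$
In each sector, at least $N_0=\lceil T^\omega\rceil$ unknown assets have $|b_i|\ge b=T^{-a}$. This is model (1) with $f_t=\operatorname{Cov}(F_t)^{-1/2}F_t$. A portfolio rule maps the sample to weights $w\ne0$. Its Sharpe ratio is evaluated at the population moments, and cannot exceed $\|\gamma\|$.

**Theorem 3.** *Fix $1/4<a<1/2$, $0\le\chi<1/2$, $\omega>2a+1/2$, $\nu>2\omega+\chi$, and a sufficiently large $K$. The following hold over the class of sector economies.*

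- *(a) Some estimator of $\gamma_g$ has error $O_p(T^{-1/2})$, and some portfolio rule has Sharpe ratio $\|\gamma\|-o_p(1)$.*
- *(b) If $\chi<1-2a$ and BPC holds, the supremum of polynomial-time exponents is $1-2a-\chi$. Algorithm 2 attains every smaller exponent.*
- *(c) If $\chi>1-2a$ and BPC holds, no polynomial-time estimator of $\gamma_g$ is uniformly consistent. For each polynomial-time portfolio rule there is a sequence of economies with $\|\gamma\|^2=1/2$ along which its Sharpe ratio tends to zero in probability.*

When $a$ is close to $1/2$, part (c) needs only a small power of $T$ factors. Returns in these economies are Gaussian, pricing is exact, and every factor has a diverging eigenvalue.

## 3 Conclusions

When few assets are exposed to the factors, the role of the rank condition is to make the search for those assets tractable. It can be dropped when loadings exceed $T^{-1/4}$. For smaller loadings, a much weaker version is sufficient for fast root-$T$ inference and, under planted clique hypotheses, necessary. This gives a precise reason to add auxiliary series to $g_t$: a series that is only slightly correlated with a latent factor can change the feasible rate of convergence.

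Our optimality results concern exponents, and leave open logarithmic factors and the boundary $a+c=1/2$. They also require $N\gg N_0^2$. Theorem 1 remains valid in smaller universes, but spectral methods may improve on it there. The hard region has $N\gg T^2$, so it speaks to very large collections of candidate portfolios or to short estimation windows.

# Appendix

## A Model Assumptions

**Assumption A.1.** *For a constant $K$:*

- *(i) The process $(v_t,z_t,u_t)$ is strictly stationary with mean zero. Its absolute regularity coefficient at lag $j$ is at most $Ke^{-j/K}$.*
- *(ii) The vectors $v_t,z_t,u_t$ are mutually uncorrelated, $\operatorname{Cov}(v_t)=\mathbb I_p$, $\|\Sigma_u\|\le K$, $d\le K$, and $\mathrm E\|v_t\|^4\le KT^{1-1/K}$.*
- *(iii) Every entry $X$ of $r_t$, $u_t$, $g_t$, $z_t$ and $\gamma^\top v_t$ satisfies $\mathrm E\exp(|X|/K)\le2$.*

Part (iii) bounds $\|\gamma\|$, $\|\eta\|$, $\|\xi\|$ and the norms of the rows of $\beta$. Taking traces in (2) then gives
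$$p\lesssim b^{-2}. \tag{A.1}$$

The *advantage* of a test is the difference between its acceptance probabilities under two hypotheses. In the two conjectures below, $\epsilon>0$ is arbitrary, the sizes follow any sequence tending to infinity, and the test may be told the sizes.

**Hypothesis PC.** *If $k\le n^{1/2-\epsilon}$, every polynomial-time test has vanishing advantage in distinguishing the random graph $G(n,1/2)$ from the same graph with a clique planted on $k$ uniformly chosen vertices.*

**Hypothesis BPC.** *Let $n_1,n_2$ be polynomially related and $k_i\le n_i^{1/2-\epsilon}$. Every polynomial-time test has vanishing advantage in distinguishing an $n_1\times n_2$ matrix of independent fair bits from the same matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one.*

See Section 2 of Brennan and Bresler (2020) for both conjectures and the evidence for them.

## B Mathematical Proofs

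"With high probability" means with probability tending to one.

### B.1 Proof of Proposition 1

All models here are i.i.d. Gaussian with $p=d=1$ and $\eta\ge1$, so (3) holds. Unless stated otherwise, $\Sigma_u=\mathbb I_N$.

First let $\beta=b1_{I_0}$, $g_t=f_t$ and $\gamma\in\{0,T^{-1/2}\}$. The Kullback–Leibler divergence between the two sample laws is $1/2$, so their total variation distance is at most $1/2$. The premia differ by $T^{-1/2}$. Hence $x^*\le1/2$.

Next let $\beta=\sqrt2\,b1_{I_0}$, $\eta=\gamma=1$, $\xi=0$ and $\operatorname{Var}z_t=1$. Put $\varsigma^2=1-1/\lambda\ge1/2$. A second model has loadings $\varsigma\beta$, parameters $\eta=\gamma=1/\varsigma$, $\operatorname{Var}z_t=2-\varsigma^{-2}$, and $\Sigma_u=\mathbb I_N+\beta\beta^\top/\lambda$. Both models belong to $\mathcal P$ and give the same law for $(r_t,g_t)$. Their premia differ by at least $1/\lambda$, so $x^*\le\omega-2a$.

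Finally let $a\ge1/2$. Take $g_t=v_t$, $\gamma=\pm1$ and $\beta=b1_S$, with $S$ a uniformly chosen set of $N_0$ assets. Condition on $G$ and put $Q=b^2\sum_tf_t^2=O_p(1)$. The likelihood ratio of $R$, averaged over $S$ and taken relative to pure noise, has second moment
$$\mathrm E\exp\big(Q|S\cap S'|\big)\le\exp\big\{(N_0^2/N)(e^Q-1)\big\}\xrightarrow{p}1.$$
Here $S'$ is an independent copy of $S$, and we used the comparison of sampling with and without replacement in Hoeffding (1963, Theorem 4). The mixtures with premia $1$ and $-1$ are therefore within $o(1)$ of the same law in total variation. ∎

### B.2 Proof of Theorem 1 and Corollary 1

By Lemma 1 we may treat the three blocks as independent. Project each entry of $y_t$ on $f_t$ without an intercept, $y_{kt}=\theta_k^\top f_t+e_{kt}$. Direct calculation gives $\theta_0=\gamma/(1+\|\gamma\|^2)$ and
$$e_{0t}=\frac{m_t}{1+\|\gamma\|^2},\qquad \mathrm Ee_{0t}^2=\frac1{1+\|\gamma\|^2},\qquad e_{gt}=\alpha e_{0t}+z_t. \tag{B.1}$$
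The $\theta_k$ are bounded in norm. The $e_{kt}$ have uniformly exponential tails and satisfy $\mathrm E(f_te_{kt})=0$ and $\mathrm E(u_te_{kt})=0$.

On an evaluation block,
$$\Delta_{kt}:=\widehat e_{kt}-e_{kt}=D_k^\top f_t-\widehat w_k^\top u_t,\qquad D_k=\theta_k-\beta^\top\widehat w_k .$$
Lemma 3 gives $\|D_k\|+\|\widehat w_k\|\lesssim_p\rho$. Both vectors are independent of the evaluation block. Conditionally on them,
$$\mathrm E\Delta_{kt}^2=D_k^\top(\mathbb I_p+\gamma\gamma^\top)D_k+\widehat w_k^\top\Sigma_u\widehat w_k,$$
so $\|\Delta_k\|_n\lesssim_p\rho$. By Lemmas 1(iii) and 2, $|\langle e_j\Delta_k\rangle|\lesssim_p\rho\sqrt p\,\tau\lesssim\rho^2$ for all $j,k$. Pooling the blocks,
$$\langle\widehat e\,\widehat e^\top\rangle=\langle ee^\top\rangle+O_p(\rho^2).$$
By Lemma 1(i), both $\langle ze_0\rangle$ and $\langle e_0^2\rangle-\mathrm Ee_{0t}^2$ are $O_p(\tau)$, and $\tau\le\rho$. With (B.1),
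$$\widehat\alpha=\alpha+\frac{\langle ze_0\rangle}{\langle e_0^2\rangle}+O_p(\rho^2)=\alpha+\langle zm\rangle+O_p(\rho^2).$$
Since $\psi_t=g_t-\xi-z_tm_t$, we obtain $\widehat\gamma_g-\gamma_g=\langle\psi\rangle+O_p(\rho^2)$. Restoring the $O(h)$ discarded periods changes the average by $O_p(h/T)=O_p(\tau^2)$.

The same bounds give $\|\widehat m-m\|_n+\|\widehat z-z\|_n\lesssim_p\rho$, where $\widehat z_t=\widehat e_{gt}-\widehat\alpha\widehat e_{0t}$. This proves the theorem, and the central limit theorem follows. Finally, $\max_t(|m_t|+\|z_t\|)\lesssim_p\ell$ and $\max_t|\widehat m_t-m_t|\lesssim_p\sqrt T\rho$. Hence
$$\|\widehat\psi-\psi\|_n\lesssim_p\tau+\ell\rho+\sqrt T\rho^2\lesssim\sqrt T\rho^2,$$
because $\ell\le\sqrt T\tau\le\sqrt T\rho$. ∎

### B.3 Proof of Theorem 2

Lemma 1(i) gives $\langle\psi\rangle=O_p(T^{-1/2}\log T)$. The value of $x^*$ therefore follows from Proposition 1 and Theorem 1(c). Part (a) follows from Theorem 1(b), and attainability in (b) and (c) from Theorem 1(a). It remains to show that if $1/4<a<1/2$ and $a+c>1/2$, no polynomial-time estimator attains an exponent $x>1-2a$. Suppose that one does.

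**The sign test.** Apply the estimator to $(R,G)$ and, with fresh randomness, to $(R,-G)$. Accept if the first answer is positive and the second negative.

If $(R,G)$ and $(R,-G)$ have the same law, the two answers are exchangeable, so the test accepts with probability at most $1/2$. Suppose instead that the data come from $\mathcal P$ with $\gamma_g\gtrsim T^{-\vartheta}$ for some $\vartheta<x$. Changing the sign of $g_t$ preserves $\mathcal P$ and changes the sign of $\gamma_g$, so the test accepts with high probability.

**Proof of (b).** Choose $1-2a<\vartheta<\min\{x,2c,1\}$, and apply Lemma 4 with $\chi=0$ and $\zeta^2=T^{-\vartheta}$. Under $H_1$, given $S$, the model has
$$\beta=b\sqrt{1+\zeta^2}\,1_S,\qquad \eta=\gamma=\zeta/\sqrt{1+\zeta^2}.$$
It belongs to $\mathcal P$ and has $\gamma_g\asymp T^{-\vartheta}$. Under $H_0$, $G$ is symmetric and independent of $R$. The sign test has advantage at least $1/2-o(1)$, which contradicts Lemma 4.

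**Proof of (c).** Because $\omega<4a$, we can choose
$$1-2a<\vartheta<\min\{x,\ 2c,\ 1/2,\ 1-\omega/2\}.$$
Set
$$M=\lceil T^{2a-\vartheta}\rceil,\quad n_2=TM,\quad n'=\lceil n_2\log n_2\rceil,\quad k=\lceil2b^2n'\rceil,\quad \pi=k/n',\quad n_1=\lceil2\sqrt{N_0}/\pi\rceil .$$
Then $\pi\asymp T^{-2a}$, and $k^2/n'\asymp T^{1-2a-\vartheta}\log T$ is polynomially small. So PC applies to graphs with $n'$ vertices and clique size $k$. Also $n_1\asymp T^{\omega/2+2a}$, so $n_1\le n_2$ and $n_1^2\le N$ for large $T$.

*Construction.* Fix disjoint vertex sets $V_1,V_2,V_3$ of sizes $n_1,n_1,n_2$. For $j\in V_3$, let $X_j\in\{\pm1\}^{V_1}$ and $Y_j\in\{\pm1\}^{V_2}$ record its adjacencies, with $+1$ for an edge. Split $V_3$ into $T$ groups of size $M$, and draw independent fair signs $g_t$. If $g_t=-1$, replace all vectors in group $t$ by fresh uniform sign vectors. Define
$$r_t=M^{-1/2}\sum_{j\in\text{group }t}X_j\otimes Y_j,$$
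and append $N-n_1^2$ independent signs. This takes polynomial time. Without a clique, $G$ is symmetric and independent of $R$.

*The planted case.* By Diaconis and Freedman (1980), $j$ draws from an urn of $n'$ balls in two colors, with and without replacement, differ in total variation by at most $4j/n'$. At a cost of $o(1)$, we may therefore assume that vertices in $V_1\cup V_2\cup V_3$ belong to the clique independently with probability $\pi$. Condition on the clique members $S_1\subset V_1$ and $S_2\subset V_2$. With high probability their sizes lie in $[\sqrt{N_0},\,2\pi n_1]$. The pairs $(r_t,g_t)$ are then i.i.d., and we check that their law belongs to $\mathcal P$.

Let $B_t$ be the number of clique vertices in group $t$ if $g_t=1$, and let $B_t=0$ otherwise. Put $q=M\pi/2\asymp T^{-\vartheta}$, so that $\pi\le q\le1$. Then
$$\mathrm EB_t=\mathrm E(g_tB_t)=q,\qquad \varsigma^2:=\operatorname{Var}B_t=q(1-\pi+q)\in[q,2q].$$
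Given $g_t$ and the clique memberships in group $t$, the mean of $r_t$ is $M^{-1/2}B_t1_{S_1\times S_2}$. Define
$$f_t=B_t/\varsigma,\qquad \beta=\varsigma M^{-1/2}1_{S_1\times S_2},\qquad \eta=\gamma=q/\varsigma,\qquad \xi=0 .$$
Then $u_t=r_t-\beta f_t$ has conditional mean zero, and $z_t=g_t-\eta v_t$ is uncorrelated with $v_t$. Thus $v_t,z_t,u_t$ are mutually uncorrelated.

The nonzero loadings satisfy $\varsigma^2/M\ge\pi/2\ge b^2$, and there are at least $N_0$ of them. This gives (2). Also $\gamma_g=q^2/\varsigma^2\asymp T^{-\vartheta}$ and $\eta^2+\gamma^2\ge q\ge\kappa^2$, which gives (3).

To bound $\Sigma_u$, note that a term $X_j\otimes Y_j$ built from uniform signs has identity covariance. A term from a clique vertex has covariance
$$(A_1+E_1)\otimes(A_2+E_2)-A_1\otimes A_2,\qquad A_i=1_{S_i}1_{S_i}^\top,\quad E_i=\operatorname{diag}(1_{V_i\setminus S_i}).$$
This matrix is block diagonal with norm at most $\max(|S_1|,|S_2|)$. The terms are conditionally independent, so
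$$\|\Sigma_u\|\le1+(q/M)\,2\pi n_1=1+\pi^2n_1\le2 .$$
Each entry of $u_t$ is conditionally a single sign, or $M^{-1/2}$ times a sum of at most $M$ independent signs. Also $\mathrm Ee^{B_t}\le e^{2q(e-1)}$ and $|\gamma v_t|\le B_t+1$. These facts give Assumption A.1(iii). Finally $\mathrm EB_t^4\lesssim q$, so $\mathrm Ev_t^4\lesssim1/q\lesssim\sqrt T$.

The model thus belongs to $\mathcal P$. The sign test detects the clique with advantage at least $1/2-o(1)$, contradicting PC. ∎

### B.4 Proof of Theorem 3

**(a)** Write $\lambda=N_0b^2$. On the first block, let $w_j$ maximize $\|r^\top w\|_n$ over unit vectors supported on $N_0$ assets of sector $j$. Let $c_j=\sum_iw_{ji}b_i$ be its exposure to $F_j$.

By Lemma 1(iv), $\|u^\top w\|_n\lesssim_p1+\tau\sqrt{N_0}=o(\sqrt\lambda)$, simultaneously over all such vectors and all sectors. By Lemma 1(ii), $\min_j\|F_j\|_n\ge1/2$ with high probability. Each sector contains a candidate with exposure at least $\sqrt\lambda$. Hence $\min_j|c_j|\ge\sqrt\lambda/2$ with high probability.

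Condition on such a first block. The $w_j$ are orthonormal, so the scaled returns $\widetilde F_{jt}=w_j^\top r_t/c_j$ equal $F_t$ plus independent noise whose covariance has norm $O(1/\lambda)$. Let $\mu$ and $\Omega$ be the mean and covariance of $\widetilde F_t$, and let $\phi=\Omega^{-1}\operatorname{Cov}(\widetilde F_t,g_t)$. Then
$$\phi^\top\mu=\gamma_g+O(1/\lambda),\qquad \mu^\top\Omega^{-1}\mu=\|\gamma\|^2+O(1/\lambda).$$
On the second block compute the sample versions $\widehat\mu,\widehat\Omega,\widehat\phi$. Neither $\widehat\phi^\top\widehat\mu$ nor the portfolio with return $\widehat\mu^\top\widehat\Omega^{-1}\widetilde F_t$ depends on the unknown scales $c_j$.

By Gaussian regression theory, $\widehat\phi$ and $\widehat\mu$ are independent and unbiased, with covariances of norm $O(1/T)$, since $p=o(T)$. Thus
$$\mathrm E(\widehat\phi^\top\widehat\mu-\phi^\top\mu)^2\lesssim1/T+p/T^2 .$$
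As $\lambda\ge\sqrt T$, the first claim follows. Also $\|\widehat\Omega^{-1}\widehat\mu-\Omega^{-1}\mu\|\lesssim_p\sqrt{p/T}$. Apply the inequality $x^\top y/\|x\|\ge\|y\|-2\|x-y\|$ with $x=\Omega^{1/2}\widehat\Omega^{-1}\widehat\mu$ and $y=\Omega^{-1/2}\mu$ to obtain the second claim.

**(b)** A sector economy satisfies (2) with $(pN_0,\,b/\sqrt p)$ in place of $(N_0,b)$. Theorem 1(a) gives the remainder $1/\lambda+p\tau^2/b^2$, which proves attainability.

For the converse, use Lemma 4 with $p\zeta^2\le1$. Each sector contains $2N_0$ members of $S$ on average. By a Chernoff bound, all sectors contain at least $N_0$ with high probability. Given such an $S$, $H_1$ is a sector economy with
$$\mathrm EF_t=\operatorname{Cov}(F_t,g_t)=\zeta\iota,\qquad \operatorname{Cov}(F_t)=\mathbb I_p+\zeta^2\iota\iota^\top,\qquad \gamma_g=\|\gamma\|^2=\frac{p\zeta^2}{1+p\zeta^2}.$$
Take $\zeta^2=T^{-\vartheta}$ with $\vartheta$ slightly above $1-2a$. The sign test rules out every exponent above $\vartheta-\chi$.

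**(c)** Take $\zeta^2=1/p$, which Lemma 4 permits because $\chi>1-2a$. Then $\gamma_g=\|\gamma\|^2=1/2$, and the sign test rules out consistency.

Now run a portfolio rule on the first $T$ of the $2T$ periods, and normalize its output to $\|w\|=1$. Fix $\epsilon>0$. Accept if the average of $w^\top r_t$ over the remaining periods exceeds $\epsilon/2$ in absolute value. Under $H_0$ this average is $\mathcal N(0,1/T)$, so the acceptance probability tends to zero. Under $H_1$, $\operatorname{Var}(w^\top r_t)\ge1$, so the test accepts with high probability whenever the absolute Sharpe ratio exceeds $\epsilon$.

By Lemma 4, the Sharpe ratio tends to zero in probability under $H_1$. It is bounded, so its expected absolute value tends to zero. For each $T$, choose the set $S$ that minimizes this expectation among those that give a sector economy. ∎

### B.5 Technical Lemmas and Their Proofs

**Lemma 1.** *Under Assumption A.1, the data can be modified on an event of vanishing probability so that the three blocks are independent and the following hold on each block. Here $\varepsilon_t$ is any entry of $y_t$ or $e_t$.*

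- *(i) For any fixed vector-valued function $X_t$ of $(v_t,z_t,u_t)$, $\mathrm E\|\langle X\rangle-\mathrm EX_t\|^2\lesssim h\,\mathrm E\|X_t\|^2/T$.*
- *(ii) $\|\langle ff^\top\rangle-\mathbb I_p-\gamma\gamma^\top\|=o_p(1)$.*
- *(iii) $\mathrm E\|\langle f\varepsilon\rangle-\mathrm E(f_t\varepsilon_t)\|^2\lesssim p\ell^4/T$. For fixed $w$, $\mathrm E\langle\varepsilon u^\top w\rangle^2\lesssim\|w\|^2\ell^4/T$. Also $\|\langle u\varepsilon\rangle\|_\infty=o_p(\tau)$.*
- *(iv) $\sup_{w\ne0}\|u^\top w\|_n/(\|w\|+\tau\|w\|_1)=O_p(1)$.*

*Proof.* Berbee's (1979) lemma replaces a variable by a copy that is independent of the past and differs from the original with probability at most the absolute regularity coefficient. Apply it first to the blocks. Then apply it within each block to each residue class of periods modulo $h$. With probability $1-O(Te^{-h/K})$ nothing changes. Afterwards the blocks are independent, and each class is i.i.d. with the stationary law.

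Splitting a sum into its $h$ classes and using Cauchy–Schwarz gives (i). Part (ii) follows because $h\,\mathrm E\|f_t\|^4/T\to0$.

For (iii), split according to whether $|\varepsilon_t|$ exceeds a large multiple of $\ell$. On the tail event use Cauchy–Schwarz with $\mathrm E\|f_t\|^4\lesssim T$ and $\mathrm E\|u_t\|^4\lesssim N^2$. This gives $\mathrm E\|f_t\|^2\varepsilon_t^2\lesssim p\ell^2$ and $\mathrm E(u_t^\top w)^2\varepsilon_t^2\lesssim\ell^2\|w\|^2$. Now apply (i), using $h\lesssim\ell^2$ and $\mathrm E(u_t\varepsilon_t)=0$.

Nemirovski's inequality (Dümbgen et al., 2010) states that $\mathrm E\|\sum X_t\|_\infty^2\lesssim\log(2N)\sum\mathrm E\|X_t\|_\infty^2$ for independent centered vectors in $\mathbb R^N$. Since $\mathrm E\|u_t\varepsilon_t\|_\infty^2\lesssim\ell^2$, applying it to each class gives $\mathrm E\|\langle u\varepsilon\rangle\|_\infty^2\lesssim\ell^5/T=o(\tau^2)$.

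For (iv) we follow Rudelson and Vershynin (2008). Let $\mathcal W=\{w:\|w\|\le1,\ \|w\|_1\le1/\tau\}$. For one class, of size $m$, put
$$Z=\sup_{w\in\mathcal W}\sum_t(u_t^\top w)^2,\qquad M=\max_t\|u_t\|_\infty,\qquad |w|_*=\max_t|u_t^\top w| .$$
Symmetrization with independent signs $\epsilon_t$ gives
$$\mathrm EZ\le Km+2\,\mathrm E\sup_{\mathcal W}\Big|\sum_t\epsilon_t(u_t^\top w)^2\Big|.$$
Condition on the $u_t$. On $\mathcal W$, the map $w\mapsto((u_t^\top w)^2)_t$ is $2\sqrt Z$-Lipschitz from $|\cdot|_*$ to the Euclidean norm.

Each $w\in\mathcal W$ is the mean of a random vector that equals zero or a signed coordinate vector divided by $\tau$. By Hoeffding's inequality, the average of $j$ independent copies is at expected $|\cdot|_*$-distance $O(M\tau^{-1}\sqrt{\ell/j})$ from $w$. There are at most $(2N+1)^j$ such averages. So the log covering number of $\mathcal W$ at radius $xM/\tau$ is $O(\ell^2/x^2)$ for $0<x\le1$.

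Dudley's bound, truncated at $x=T^{-1/2}$, bounds the conditional expectation of the supremum by a constant times
$$\frac{M\sqrt Z}{\tau}\Big(\sqrt{m/T}+\int_{T^{-1/2}}^1\frac{\ell}{x}\,dx\Big)\lesssim\frac{\ell^2M\sqrt Z}{\tau}.$$
Since $\mathrm EM^2\lesssim\ell^2$, we get $\mathrm EZ\lesssim m+\ell^3\tau^{-1}\sqrt{\mathrm EZ}$. Thus $\mathrm EZ\lesssim m+T/\ell^2$. Summing over the $h$ classes gives $\mathrm E\sup_{\mathcal W}\|u^\top w\|_n^2\lesssim1$, and (iv) follows by homogeneity. ∎

**Lemma 2.** *Let $\delta=\sup_{\|x\|=1}\min\{P(w):\beta^\top w=x\}$. In each case of Theorem 1, $\delta\lesssim_p\rho$ and $\sqrt p\,\tau\lesssim\rho$.*

*Proof.* The second claim follows from (A.1) in case (a), from $p\le d+1$ in case (b), and from $p\le K$ in case (c).

Let $\mathcal K_s$ be the set of vectors with at most $s$ nonzero entries and norm at most one. By (2), for every unit $x\in\mathbb R^p$ there is
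$$w_x\in\mathcal K_{N_0}\quad\text{with}\quad\beta^\top w_x=\sqrt\lambda\,x. \tag{B.2}$$
Hence $\delta\le(1+\tau\sqrt{N_0})/\sqrt\lambda=\lambda^{-1/2}+\tau/b$, which proves case (a).

In the other cases, fix a size $s\in[N_0,2N_0]$ from the grid. It suffices to find a submatrix $W_s$ of $W$, with a bounded number of columns, such that $\sigma_p(W_s^\top\beta)\gtrsim\sqrt\lambda$ with high probability. Then $\delta\lesssim\sqrt{J/\lambda}$.

*Case (b).* Let $W_s$ collect the vectors $w_j$ found at size $s$, and put $c_j=\widehat C^\top w_j$. By construction $w_j$ maximizes $x_j^\top\widehat C^\top w$ over the symmetric set $\mathcal K_s$. Also $x_j^\top c_j>0$, and $x_j^\top c_i=0$ for $i<j$. So the $c_j$ form a basis of the row space of $\widehat C$.

Write $\widehat C^\top w_x=\sum_j\phi_jc_j$. Multiplying by $x_j^\top$ and using maximality gives $|\phi_j|\le1+\sum_{i>j}|\phi_i|$. Hence $\|\phi\|_1\le2^{d+1}$. The vector $\widetilde w=w_x-W_s\phi$ satisfies $\widehat C^\top\widetilde w=0$ and $\|\widetilde w\|_1\lesssim\sqrt{N_0}$.

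Now $\widehat C=\beta\langle fy^\top\rangle+\langle uy^\top\rangle$. By Lemma 1(iii), uniformly in $x$,
$$\|\langle yf^\top\rangle\beta^\top\widetilde w\|=\|\langle yu^\top\rangle\widetilde w\|=o_p(\tau\sqrt{N_0}).$$
Moreover,
$$\mathrm E(f_ty_t^\top)=(\gamma,\ \eta^\top)\begin{pmatrix}1&\xi^\top\\0&\mathbb I_d\end{pmatrix}$$
has $p$th singular value $\gtrsim\kappa$ by (3). Its sample version differs from it by $o_p(\tau)$, and $\tau\le b\kappa\le\kappa$. Therefore $\|\beta^\top\widetilde w\|=o_p(\tau\sqrt{N_0}/\kappa)=o_p(\sqrt\lambda)$.

By (B.2), with high probability $x^\top\beta^\top W_s\phi\ge\sqrt\lambda/2$ for every unit $x$ and its associated $\phi$. Thus $\|W_s^\top\beta x\|\ge2^{-d-2}\sqrt\lambda$.

*Case (c).* By Lemma 1(iv), $\sup_{\mathcal K_s}\|u^\top w\|_n=o_p(\sqrt\lambda)$. Let $A$ be any $N\times p$ matrix with orthonormal columns supported on a common set of $s$ assets. By Weyl's inequality and Lemma 1(ii), uniformly in $A$,
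$$\tfrac12\sigma_p(A^\top\beta)-o_p(\sqrt\lambda)\ \le\ n^{-1/2}\sigma_p(A^\top R)\ \le\ (2+\|\gamma\|)\,\sigma_p(A^\top\beta)+o_p(\sqrt\lambda)$$
with high probability. Take $A$ to be a basis for the column space of $\beta_{[I_0]}$, padded with zeros. The left inequality shows that the largest value of $n^{-1/2}\sigma_p(R_{[I]})$ is at least $\sqrt\lambda/3$. Apply the right inequality to the singular vectors $W_s$ of the maximizing set. ∎

**Lemma 3.** *In each case of Theorem 1, $\|\theta_k-\beta^\top\widehat w_k\|+\|\widehat w_k\|\lesssim_p\rho$.*

*Proof.* Drop the index $k$, and take averages over the fitting block. The matrix $W$ has unit columns $W_j$ and is independent of this block. Bounding each maximum by a sum of squares gives $\max_j\|u^\top W_j\|_n\lesssim_p\sqrt J$ and $\max_j|\langle eu^\top W_j\rangle|=o_p(\sqrt J)$. Together with Lemma 1(iii)–(iv), this shows that, simultaneously for all $w$,
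$$\|w\|\le P(w),\qquad \|u^\top w\|_n\lesssim_pP(w),\qquad |\langle eu^\top w\rangle|\le P(w)/4, \tag{B.3}$$
the last with high probability. By Lemmas 1 and 2, $\delta+\|\langle fe\rangle\|\lesssim_p\rho$, and $\rho\to0$.

Let $L(w)=\|y-r^\top w\|_n^2+P(w)$ and $D=\theta-\beta^\top\widehat w$. We make two comparisons.

First choose $w^*$ with $\beta^\top w^*=\theta$ and $P(w^*)\le\delta\|\theta\|$. By (B.3), $L(w^*)-\|e\|_n^2\lesssim_p\rho$, whereas
$$L(\widehat w)-\|e\|_n^2\ge-2\|D\|\,\|\langle fe\rangle\|+P(\widehat w)/2 .$$
Since $L(\widehat w)\le L(w^*)+1/T$ and $1/T\le\rho^2$,
$$P(\widehat w)\lesssim_p\rho\,(1+\|D\|). \tag{B.4}$$

Next choose $w_D$ with $\beta^\top w_D=D$ and $P(w_D)\le\delta\|D\|$. Put $\bar e_t=e_t-u_t^\top\widehat w$. The residual of $\widehat w$ is $\bar e_t+D^\top f_t$, and that of $\widehat w+w_D$ is $\bar e_t-u_t^\top w_D$. The inequality $L(\widehat w)\le L(\widehat w+w_D)+1/T$ and the triangle inequality for $P$ give
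$$\|D^\top f\|_n^2\le2|\langle\bar e\,D^\top f\rangle|+2|\langle\bar e\,u^\top w_D\rangle|+\|u^\top w_D\|_n^2+P(w_D)+1/T .$$
By Lemma 1(ii), the left side is at least $\|D\|^2/2$ with high probability, and $\|D^\top f\|_n\lesssim_p\|D\|$. By (B.3) and Cauchy–Schwarz, the right side is
$$\lesssim_p\|D\|\big(\rho+P(\widehat w)\big)+\rho^2\|D\|^2+\rho^2 .$$
Substituting (B.4) gives $\|D\|^2\lesssim_p\rho\|D\|+\rho\|D\|^2+\rho^2$. As $\rho\to0$, we conclude that $\|D\|\lesssim_p\rho$. Then (B.3) and (B.4) give $\|\widehat w\|\lesssim_p\rho$. ∎

**Lemma 4.** *Let $1/4<a<1/2$, $\omega>0$, $\chi\ge0$, $\nu>2\omega+\chi$, and $\zeta^2\asymp T^{-\vartheta}$ with $1-2a<\vartheta<1$. Divide the assets into sectors as in Section 2.7, and let $j(i)$ be the sector of asset $i$. Consider two laws for $2T$ periods of data.*

- *$H_0$: all $r_{it}$ and $g_t$ are independent standard normal.*
- *$H_1$: $S$ is a uniformly chosen set of $2pN_0$ assets, and*
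$$r_{it}=b\,1\{i\in S\}F_{j(i),t}+u_{it},\qquad F_{jt}=\zeta+\zeta g_t+\varepsilon_{jt},$$
*where all $u_{it}$, $g_t$ and $\varepsilon_{jt}$ are independent standard normal.*

*Under BPC, every polynomial-time test between $H_0$ and $H_1$ has vanishing advantage.*

*Proof.* Fix $0<\epsilon<\min\{2a-1/2,\ (\vartheta-1+2a)/2\}$. Take a BPC instance with $N$ rows, $2T-1$ columns, $k_1=2pN_0$ and $k_2=\lfloor T^{1/2-\epsilon}\rfloor$. These sizes are admissible because $N\asymp T^{\chi+\nu}$ and $\nu>2\omega+\chi$. We map its two hypotheses, in polynomial time, to within $o(1)$ of $H_0$ and $H_1$ in total variation.

*Step 1: Gaussian entries.* Let $\varphi_0$ and $\varphi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1/\ell,1)$. Replace each one by a draw from $\varphi_1$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_1)_+$, using rejection sampling from $\varphi_0$. A fair bit then has a law within
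$$\int(\varphi_1-2\varphi_0)_+\le\exp(-\ell^2/8)$$
of $\varphi_0$, for large $T$. Up to a total error of $o(1)$, row $i$ becomes
$$Y_i=1\{i\in S\}\,\varpi+\mathcal N(0,\mathbb I_{2T-1}),\qquad \varpi=1_{S'}/\ell,$$
with independent noise across rows. Here $S$ and $S'$ are the planted rows and columns, and $S$ is empty under the null.

Let $\bar\iota=\iota/\|\iota\|$, and write $\varpi=\varpi_0\bar\iota+\varpi_\perp$ with $\varpi_\perp\perp\bar\iota$. The two numbers
$$\varpi_0\asymp T^{-\epsilon}/\ell,\qquad \|\varpi_\perp\|\asymp T^{1/4-\epsilon/2}/\ell$$
do not depend on $S'$, so they are known.

*Step 2: factor paths.* Independently simulate $G$ and paths $F_j\in\mathbb R^{2T}$ as in $H_1$. Write $F_j=F_j^\parallel+F_j^\perp$, where $F_j^\parallel$ is the projection on $\mathcal E=\operatorname{span}(\iota,G)$. Draw independent uniform isometries $O_j$ from $\bar\iota^\perp$ onto $\mathcal E^\perp$. Both spaces have dimension $2T-2$. Define linear maps $Q_j:\mathbb R^{2T-1}\to\mathbb R^{2T}$ by
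$$Q_j\bar\iota=\frac{b}{\varpi_0}F_j^\parallel,\qquad Q_j=\frac{b\|F_j^\perp\|}{\|\varpi_\perp\|}\,O_j\quad\text{on }\bar\iota^\perp .$$
The two pieces have orthogonal ranges. With high probability, $\max_j\|F_j^\parallel\|\lesssim\zeta\sqrt T+\ell\lesssim\zeta\sqrt T$ and $\max_j\|F_j^\perp\|\lesssim\sqrt T$. By the choice of $\epsilon$,
$$\max_j\|Q_j\|\lesssim\ell\,T^{1/2-a-\vartheta/2+\epsilon}+\ell\,T^{1/4-a+\epsilon/2}\to0 .$$
If all $\|Q_j\|\le1$, output $G$ and, for asset $i$ in sector $j$, the return path
$$Q_jY_i+(\mathbb I_{2T}-Q_jQ_j^\top)^{1/2}Z_i,$$
where the $Z_i$ are fresh standard normal vectors. Otherwise output zeros, which happens with vanishing probability.

Given $S$, $S'$, $G$ and all $F_j$ and $O_j$, the noise in these paths is independent standard normal. Under the null this gives $H_0$. In the planted case, an asset of $S$ in sector $j$ also carries the signal
$$Q_j\varpi=b\Big(F_j^\parallel+\|F_j^\perp\|\,\frac{O_j\varpi_\perp}{\|\varpi_\perp\|}\Big).$$
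Given $G$, each $F_j^\perp$ is a standard normal vector in $\mathcal E^\perp$ that is independent of $F_j^\parallel$. Replacing its direction by an independent uniform direction leaves its law unchanged. So, for every $S'$, the vectors in parentheses have the same joint law with $G$ as the paths $F_j$. This gives $H_1$. ∎
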